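# Convex Risk Minimization in Non-interactive Local Differential Privacy: The Price of an Efficient Server

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that removing interaction from a locally private protocol can turn a convex learning problem into an NP-hard one while leaving it statistically easy. The problem is logistic regression over the $\ell_1$ ball of radius $\lambda$ in dimension $p$, with records drawn from an Ising model. Fix a large $\lambda$ and a small constant error. Then $\tilde O(p^4)$ players suffice in one round if the server is unbounded, and $\tilde O(p)$ players suffice for a polynomial-time server with a constant number of rounds. For a polynomial-time server in one round, the number of players needed is $p^{\Theta(\lambda)}$, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. In the well-specified case it is $p^{\Theta(\sqrt\lambda)}$. The lower bounds allow arbitrary randomizers and computationally unbounded players, and the complexity assumption is necessary. If $\lambda$ grows with $p$, polynomially many players still suffice in one round, but polynomial time does not. For $k$-way marginals we obtain a similar gap, between $\tilde O(p^4)$ and $p^{\Theta(\sqrt k)}$.

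## 1 Introduction

In the local model of differential privacy (LDP), each player randomizes her record before the server sees it. In a non-interactive protocol all players report once, at the same time. The known lower bounds for convex learning in this model are information-theoretic: they show that the reports do not determine a good solution. We study the case in which the reports determine a good solution, but the server cannot compute one.

**Problem setting.** A record is $z=(x,y)\in\{\pm1\}^p\times\{\pm1\}$. Each of $n$ players holds an independent record from an unknown distribution $P$. Let $\ell(u)=\ln(1+e^{-u})$ and $\sigma(u)=1/(1+e^{-u})$. For $\lambda\ge1$, let $\mathcal C=\{\theta:\|\theta\|_1\le\lambda\}$. The population risk and the excess risk are
$$L_P(\theta)=\mathbb E_P\,\ell(y\langle\theta,x\rangle),\qquad \mathrm{Err}_P(\theta)=L_P(\theta)-\min_{\theta'\in\mathcal C}L_P(\theta').$$
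A protocol has *error $\alpha$* on a class of distributions if, for every $P$ in the class, it outputs $\theta_{\rm priv}\in\mathcal C$ with $\mathrm{Err}_P(\theta_{\rm priv})\le\alpha$ with probability at least $2/3$.

Write $z^T=\prod_{j\in T}z_j$. We consider the class $\mathcal I$ of Ising models
$$P_J(z)\propto\exp\Big(\sum_{1\le|T|\le2}J_Tz^T\Big),\qquad \|J\|_1\le p .$$
We call $P$ *well-specified* if $P(y\mid x)=\sigma(y\langle\theta^*,x\rangle)$ for some $\theta^*\in\mathcal C$. The well-specified members of $\mathcal I$ form the class $\mathcal I^*$. On $\mathcal I^*$, our problem is the usual regression of one spin on the others.

**Motivation.** Wang, Gaboardi and Xu [25] designed non-interactive protocols by approximating the loss with a polynomial, and they raised the question of the server's running time. Their server holds a uniform approximation of a convex function. Using approximately convex optimization, they made it run in time polynomial in $n$, at the cost of a factor $p^4$ in $n$. This suggests that for convex losses an efficient server should cost only a fixed polynomial factor.

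Polynomials of degree $t$ in $p$ variables, however, need $p^{\Theta(t)}$ players. A natural way around this is to assume a model for the data, collect only its sufficient statistics, and let the server infer the rest. This leads to two questions.

(i) If a convex problem can be solved in one round with polynomially many players, can it be solved in one round in polynomial time?

(ii) If the data come from a model with $O(p^2)$ parameters, can an efficient protocol beat polynomial approximation?

**Our Contributions.** Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, the answer to both questions is no.

1. Our main result is that an efficient non-interactive server needs $p^{\Omega(\lambda)}$ players on $\mathcal I$ and $p^{\Omega(\sqrt\lambda)}$ players on $\mathcal I^*$ (Theorem 4). An unbounded server needs only $\tilde O(p^4)$. The hard models have bounded degree and coefficients $O(\log p)$.
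2. We give efficient protocols whose exponents match both bounds up to constant factors (Theorem 3). The exponent $\sqrt\lambda$ comes from a convex polynomial surrogate for the logistic loss.
3. The gap exists if and only if $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ (Corollary 1). No average-case or cryptographic assumption is used.
4. For $k$-way marginals, the Chebyshev mechanism of [22, 25] has the optimal exponent, up to a constant factor, among efficient non-interactive protocols even on Ising data (Theorem 5).

| Result | Data | Rounds | Server | Players |
|---|---|---|---|---|
| Theorem 1 | $\mathcal I$ | 1 | unbounded | $\tilde O(p^4)$ |
| Theorem 2 | any | $O(\lambda^2)$ | efficient | $\tilde O(p)$ |
| **Theorems 3, 4** | $\mathcal I$ | 1 | efficient | $p^{\Theta(\lambda)}$ |
| **Theorems 3, 4** | $\mathcal I^*$ | 1 | efficient | $p^{\Theta(\sqrt\lambda)}$ |

*Table 1: Dependence on $p$ for fixed large $\lambda$, fixed $\epsilon$ and small constant error. The lower bounds assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.*

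All proofs are in the Appendix.

## 2 Related Works

Kasiviswanathan et al. [15] related LDP to statistical queries and separated interactive from non-interactive protocols. Non-interactive convex learning was studied in [19, 24, 25, 26]. Dagan and Feldman [4] proved exponential lower bounds for convex linear models. Edmonds, Nikolov and Ullman [5] characterized the cost of linear queries, and showed that $k$-way marginals need $(p/k)^{\Omega(\sqrt k)}$ players on arbitrary data. These lower bounds hold against unbounded servers, so by Theorem 1 no bound of their kind can exceed $\tilde O(p^4)$ in our setting. We know of no earlier computational lower bound for convex learning in the local model. In two-party communication, Harsha et al. [10] used one-way permutations to separate efficient from inefficient protocols.

Montanari [16] and Bresler, Gamarnik and Shah [2] showed that recovering a graphical model from its sufficient statistics is hard. Their results do not bound a protocol that collects other statistics, and by Theorem 3 other statistics do help. Jayakumar et al. [13] showed that an Ising model can be recovered efficiently from moments of order proportional to its width. Our lower bound covers everything that one round of private reports can convey.

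Several ingredients are borrowed. Hiding high moments with random signs and coordinates follows [4, 5, 17]. Our interpolation weights are a variant of Špalek's dual polynomial [20]. Simulating a randomizer by rejection sampling is from [1, 15]. Encoding a computation so that a few probes reveal nothing is the idea behind private circuits [11] and locally simulatable proofs [3], and our encoding uses Tseitin's parity constraints [23]. The promise problem we reduce from is due to Even, Selman and Yacobi [6].

## 3 Preliminaries

**Differential privacy in the local model.**

**Definition 1.** A randomizer $R$ is $\epsilon$-LDP if $R(o\mid z)\le e^\epsilon R(o\mid z')$ for all records $z,z'$ and all messages $o$. In a *non-interactive protocol*, a public random string determines one such randomizer for each player. The server has *size $S$* if, for every value of this string and of its own coins, it is a Boolean circuit of size $S$ that reads the messages and writes the output. It is *efficient* if $S$ is polynomial in $p$.

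The definition does not limit the players' computation. In an interactive protocol, the randomizers of a round may depend on earlier messages. Our algorithms use the following standard primitive.

**Lemma 1.** Let $\epsilon\le1$, and let $f_1,\dots,f_q$ map records to $[-1,1]$. With $O(q\log(2q/\beta)/(\epsilon^2\xi^2))$ players, each sending one bit, a non-interactive $\epsilon$-LDP protocol estimates every $\mathbb E_Pf_j$ to within $\xi$ with probability $1-\beta$.

**Moments and optimization.** The *moments of order $t$* of $P$ are the numbers $\mathbb E_P[x^Ty^e]$ with $|T|\le t$ and $e\in\{0,1\}$. We use the Frank–Wolfe method with inexact gradients [7, 12].

**Lemma 2.** Let $g$ be convex with $g''\le K$ on $[-\lambda,\lambda]$, and let $G(\theta)=\mathbb E_P\,g(y\langle\theta,x\rangle)$. Suppose gradients are accurate to $\xi$ in $\ell_\infty$. Then $r\ge1$ Frank–Wolfe steps give $\theta\in\mathcal C$ with
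$$G(\theta)-\min_{\mathcal C}G\le 2\lambda\xi+\frac{8K\lambda^2}{r+2}.$$

**Our settings.** Upper bounds assume $\epsilon,\alpha\le1$. Theorems 1 and 2 display their dependence on all parameters. Elsewhere, unless stated otherwise, $\lambda$, $\alpha$ and $t$ are fixed and $p\to\infty$.

## 4 Unbounded Server Case

An Ising model is determined by its first and second moments, and the dependence is stable in total variation. This gives Algorithm 1.

> **Algorithm 1: Local Moment Matching**
> 1. Set $\xi=\alpha^2/(64\lambda^2p)$. Use Lemma 1 to estimate $\mathbb E z^T$ to within $\xi$ for all $|T|\le2$.
> 2. Search a grid for $\hat J$ with $\|\hat J\|_1\le p$ whose corresponding moments, computed to within $\xi$, are within $3\xi$ of the estimates.
> 3. Output $\theta_{\rm priv}\in\mathcal C$ with excess risk at most $\alpha/2$ under $P_{\hat J}$.

**Theorem 1.** Algorithm 1 is non-interactive and $\epsilon$-LDP. It has error $\alpha$ on $\mathcal I$ with $n=O(\lambda^4p^4\log p/(\epsilon^2\alpha^4))$ players. Its server runs in polynomial time given an oracle in the polynomial hierarchy.

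## 5 Efficient Algorithms

With interaction, convexity makes the problem easy, and no model is needed.

**Theorem 2.** There is a polynomial-time $\epsilon$-LDP protocol with $O(\lambda^2/\alpha)$ rounds and $\tilde O(\lambda^4p/(\epsilon^2\alpha^3))$ players that has error $\alpha$ on all distributions.

Without interaction, we replace $\ell$ by a convex polynomial $g$. The gradient at every $\theta$ is then a linear combination of moments that can be collected in advance.

> **Algorithm 2: Local Polynomial Surrogate**
> 1. Use Lemma 1 to estimate the moments of order $\deg g$.
> 2. Run Frank–Wolfe on $G(\theta)=\mathbb E\,g(y\langle\theta,x\rangle)$, computing gradients from the estimates.

Uniform approximation of $\ell$ gives degree $O(\lambda)$. For well-specified data we can do better. The exponential loss $e^{-u/2}$ has the same conditional minimizer as $\ell$ [8], and large negative margins are rare. So we only need accuracy on an interval $[-O(1),\lambda]$, where the function varies mainly near one endpoint. Define the conditional risk
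$$r_f(u;v)=\sigma(v)f(u)+\sigma(-v)f(-u).$$

**Lemma 3.** For every $\delta\in(0,1/4]$ and $\lambda\ge1$ there is a convex polynomial $g$ of degree at most $C_\delta\sqrt\lambda$ such that, for all $u,v\in[-\lambda,\lambda]$,
$$r_\ell(u;v)-r_\ell(v;v)\le r_g(u;v)-r_g(v;v)+4\delta .$$
Here $C_\delta$ depends only on $\delta$.

**Theorem 3.** There is $C_\alpha$, depending only on $\alpha$, such that the following holds for all large $p$. With a suitable $g$, Algorithm 2 is $\epsilon$-LDP, runs in time polynomial in $n$, and has error $\alpha$

- on all distributions, with $n\le p^{C_\alpha\lambda}/\epsilon^2$;
- on all well-specified distributions, with $n\le p^{C_\alpha\sqrt\lambda}/\epsilon^2$.

Theorem 3 makes no use of the Ising assumption. We show next that no efficient server can use it to improve these exponents by more than a constant factor.

## 6 Lower Bound for Efficient Servers

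**Theorem 4.** There are absolute constants $\alpha_0,c,\lambda_0>0$ such that the following holds for every fixed $\lambda\ge\lambda_0$. Suppose that for all large $p$ there is a non-interactive $\epsilon$-LDP protocol with $n$ players and a server of size $S(p)$, and that either

(a) it has error $\alpha_0$ on $\mathcal I$, and $ne^\epsilon\le p^{c\lambda}$; or

(b) it has error $\alpha_0$ on $\mathcal I^*$, and $ne^\epsilon\le p^{c\sqrt\lambda}$.

Then 3SAT with $N$ clauses has circuits of size $S(p)\,N^{O(1)}$ for some $p=O(N^4)$.

The conclusion holds even if the protocol is accurate only on models with bounded degree and coefficients $O(\log p)$. In case (b), it holds even if the output is only required to satisfy $\|\theta_{\rm priv}\|_1\le p$.

In particular, if 3SAT has no circuits of size $2^{o(N)}$, then the server cannot have size $2^{o(p^{1/4})}$.

**Corollary 1.** Fix $\epsilon\in(0,1]$. The following are equivalent.

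1. $\mathsf{NP}\subseteq\mathsf{P/poly}$.
2. There is a constant $a$ such that, for every fixed $\lambda$, an efficient non-interactive protocol with $O(p^a)$ players has error $\alpha_0$ on $\mathcal I^*$.
3. For some $\lambda=\lambda(p)\le p$ tending to infinity, an efficient non-interactive protocol with polynomially many players has error $\alpha_0$ on $\mathcal I^*$.

The proof has three steps. We build two small regression problems with equal low moments and different solutions. We let the solution of a formula choose between them inside an Ising model, while keeping the low moments of that model computable. Finally, we simulate the players from these moments alone.

### 6.1 Two problems with the same moments

**Definition 2.** A *$t$-matching pair* consists of distributions $Q_0,Q_1$ on $\{\pm1\}^d\times\{\pm1\}$ with rational probabilities, with $x_1=1$ almost surely, and with the same moments of order $t$. It must have one of two types.

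- *Linear:* for some $D\subseteq[d]$, both distributions satisfy $y=\sum_{j\in D}x_j$ almost surely.
- *Logistic:* $Q_b(y\mid x)=\sigma(y\langle\theta_b,x\rangle)$, where $\|\theta_b\|_1\le\lambda$ and $e^{\langle\theta_b,x\rangle/2}$ is rational for every $x$.

**Lemma 4.** There are absolute constants $\alpha_0,C_0>0$ such that the following holds for every $t\ge2$. If $\lambda\ge C_0t$, there is a $t$-matching pair of linear type with
$$\mathrm{Err}_{Q_0}(\theta)+\mathrm{Err}_{Q_1}(\theta)\ge8\alpha_0\tag{1}$$
for all $\|\theta\|_1\le\lambda$. If $\lambda\ge C_0t^2$, there is one of logistic type that satisfies (1) for all $\theta\in\mathbb R^d$.

### 6.2 Hiding the choice in an Ising model

Two distinct Ising models never share their first and second moments, so Lemma 4 cannot be applied directly. We add spins that encode a satisfying assignment of a formula, and let this assignment select $Q_0$ or $Q_1$.

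A 3CNF formula $\Phi$ *forces* $b$ if it is satisfiable and every satisfying assignment sets its first variable to $b$.

**Lemma 5.** Fix a $t$-matching pair with $t\ge2$. There is an integer $C$ with the following property. Let $\Phi$ have at most $N$ clauses and $3N$ variables, suppose it forces $b$, and set $p=(CN)^4$. Then there are distributions $P$ and $P^\circ$ on $((x,u),y)\in\{\pm1\}^q\times\{\pm1\}$, with $x\in\{\pm1\}^d$ and $q\le\sqrt p$, such that:

1. $P$ is an Ising model with bounded degree and coefficients $O(\log p)$. For a pair of logistic type, it is well-specified.
2. $d_{\rm TV}(P,P^\circ)=O(p^{-2t})$, and $(x,y)\sim Q_b$ under $P^\circ$.
3. For each $i$, $\mathbb E_{P^\circ}[u_i\mid x,y]=a_i+a_i'x_{j(i)}$ with $|a_i|+|a'_i|\le1$.
4. The number $q$, the triples $(a_i,a_i',j(i))$, and all moments of order $t$ of $P^\circ$ are computable in polynomial time from $\Phi$ alone.

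A single sample of $P^\circ$ reveals a satisfying assignment, so the reduction cannot sample records. The next step shows that it does not need to.

### 6.3 Simulating the players

An *embedding* is an injection $\pi:[q]\to[p]$ together with signs $s\in\{\pm1\}^q$. The distribution $P^{\pi,s}$ puts $s_j$ times the $j$-th covariate of $P$ in position $\pi(j)$. It keeps the label, and fills the other positions with independent uniform signs.

**Lemma 6.** Consider a non-interactive $\epsilon$-LDP protocol with $ne^\epsilon\le p^{t/4}$ and a server of size $S$. There is a distribution over circuits of size $S\,p^{O(t)}$ with the following property. Let $q\le\sqrt p$, let $P,P^\circ$ be distributions on $\{\pm1\}^q\times\{\pm1\}$ with $d_{\rm TV}(P,P^\circ)=O(p^{-2t})$, and let $(\pi,s)$ be uniformly random. Give a random circuit $(\pi,s)$ and the moments of order $t$ of $P^\circ$. For large $p$, the joint law of $(\pi,s)$ and its output is within total variation $1/50$ of the joint law of $(\pi,s)$ and the protocol's output on $P^{\pi,s}$.

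Together, the lemmas give the reduction.

> **Algorithm 3: Finding the Bit Forced by $\Phi$**
> 1. Compute the moments of order $t$ of $P^\circ$ (Lemma 5).
> 2. Draw an embedding and simulate the protocol (Lemma 6), obtaining $\theta_{\rm priv}$.
> 3. Replace each covariate by its conditional mean given $(x,y)$. This turns $\theta_{\rm priv}$ into a vector $\theta'\in\mathbb R^d$.
> 4. Output the $b$ for which $\mathrm{Err}_{Q_b}(\theta')$ is smaller.

## 7 K-way Marginals Queries

A $k$-way marginal is the probability that at most $k$ given coordinates take given values. Here the server reads the messages and one query. It has error $\alpha$ if, for each query, its answer is within $\alpha$ with probability at least $2/3$. For constant $\alpha$ and $\epsilon$, the Chebyshev mechanism [22, 25] is efficient and uses $p^{O(\sqrt k)}$ players.

**Theorem 5.** An unbounded non-interactive server achieves error $\alpha$ on $\mathcal I$, for all $k$, with $O(p^4\log p/(\epsilon^2\alpha^4))$ players. There are absolute constants $\alpha_1,c>0$ such that, for every fixed $k\ge16$, an efficient non-interactive server with error $\alpha_1$ on $\mathcal I$ and $ne^\epsilon\le p^{c\sqrt k}$ implies $\mathsf{NP}\subseteq\mathsf{P/poly}$.

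## 8 Conclusion and Discussion

Interaction in the local model can be necessary for purely computational reasons. For logistic regression on Ising data, pairwise statistics carry enough information. Yet unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, an efficient one-round server needs, up to a constant in the exponent, as many players as it would with no model for the covariates.

Three questions remain open. Our hard models have coefficients of order $\log p$, and we do not know whether the gap persists with constant coefficients. Our reduction reads the vector $\theta_{\rm priv}$, so it does not cover servers that output nonlinear predictors. Finally, we do not know how many rounds between $2$ and $O(\lambda^2)$ are needed to close the gap.

## A Details in Section 3

**Proof of Lemma 1.** Split the players into $q$ equal groups. A player in group $j$ sends $+1$ with probability $(1+f_j(z)\tanh(\epsilon/2))/2$, and $-1$ otherwise. This is $\epsilon$-LDP. Her message divided by $\tanh(\epsilon/2)$ has mean $\mathbb Ef_j$ and magnitude $O(1/\epsilon)$. Hoeffding's inequality and a union bound finish the proof. ∎

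**Proof of Lemma 2.** Step $i=0,1,\dots$ moves a fraction $\gamma_i=2/(i+2)$ of the way towards a vertex of $\mathcal C$ that minimizes the inner product with the estimated gradient. This vertex is $2\lambda\xi$-optimal for the true gradient. So the optimality gaps satisfy
$$h_{i+1}\le(1-\gamma_i)h_i+2\lambda\xi\gamma_i+2K\lambda^2\gamma_i^2.$$
Induction gives $h_i-2\lambda\xi\le8K\lambda^2/(i+2)$ for $i\ge1$. ∎

## B Details in Section 4

**Proof of Theorem 1.** Lemma 1 gives privacy and the bound on $n$. Assume that its estimates are accurate. Let $P=P_J$, and let $\mu(J)$ be the vector of its first and second moments.

The partial derivatives of $\mu$ are covariances of signs, so $\|\mu(J)-\mu(J')\|_\infty\le\|J-J'\|_1$. Hence a grid of $\ell_1$ mesh $\xi$ contains an acceptable point. Any accepted $\hat J$ has $\|\mu(\hat J)-\mu(J)\|_\infty\le5\xi$. Therefore
$$\mathrm{KL}(P_J\|P_{\hat J})+\mathrm{KL}(P_{\hat J}\|P_J)=\langle J-\hat J,\mu(J)-\mu(\hat J)\rangle\le10p\xi .$$
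By Pinsker's inequality, $d_{\rm TV}(P_J,P_{\hat J})\le2\sqrt{p\xi}=\alpha/(4\lambda)$. On $\mathcal C$ the loss takes values in an interval of length $\lambda$. So the two risks differ by at most $\alpha/4$, and $\mathrm{Err}_P(\theta_{\rm priv})\le\alpha$.

Moments and risks under $P_{\hat J}$ are obtained from ratios of sums of nonnegative, efficiently computable weights. Stockmeyer's theorem [21] approximates such sums within a factor $1+\zeta$, in time polynomial in the input size and $1/\zeta$, with a $\Sigma_2^p$ oracle. Searching grids for $\hat J$ and $\theta_{\rm priv}$ adds a constant number of quantifiers. ∎

## C Details in Section 5

**Proof of Theorem 2.** Apply Lemma 2 with $g=\ell$, $\xi=\alpha/(4\lambda)$ and $r=O(\lambda^2/\alpha)$. Each gradient consists of $p$ expectations of functions with values in $[-1,1]$. Estimate it by Lemma 1 with fresh players and $\beta=1/(3r)$. ∎

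**Proof of Lemma 3.** Let $B=2\ln(1/\delta)$, and let $m$ be a large even integer depending only on $\delta$. Let $R\ge3$ be the least odd integer with $\Lambda:=m(R^2-1)/3\ge\lambda$. Define
$$\psi(u)=\frac{\sin\big(R\arcsin\sqrt{u/\Lambda}\big)}{R\sqrt{u/\Lambda}}=\prod_{j=1}^{(R-1)/2}\Big(1-\frac u{u_j}\Big),\qquad u_j=\Lambda\sin^2\frac{j\pi}R .$$
Comparing linear terms gives $\sum_j1/u_j=(R^2-1)/(6\Lambda)=1/(2m)$. In particular, every $u_j\ge2m$. We have $1-s\le e^{-s}$ for all $s$, and $1-s\ge e^{-s-s^2}$ for $|s|\le1/2$. Together with $|\sin|\le1$, these give
$$\begin{aligned}
\psi(u)^m&\le e^{-u/2}&&\text{for }u\le2m,\\
\psi(u)^m&\ge e^{-u/2-u^2/(4m)}&&\text{for }|u|\le m,\\
\psi(u)^m&\le (m/(3u))^{m/2}&&\text{for }2m\le u\le\Lambda .
\end{aligned}$$
The right-hand sides do not depend on $R$. So $m$ can be chosen, independently of $\lambda$, such that
$$\int_{-B}^\infty(1+|s|)\,\big|\psi(s)^m\mathbf 1_{s\le\Lambda}-e^{-s/2}\big|\,ds\le\frac\delta{1+B}.\tag2$$

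Set $g(u)=\frac14\int_u^\Lambda(s-u)\psi(s)^m\,ds$. This is a nonnegative convex polynomial of degree $O(\sqrt{m\lambda}+m)$. The function $E(u)=e^{-u/2}$ satisfies $E(u)=\frac14\int_u^\infty(s-u)e^{-s/2}ds$. So (2) and the first bound on $\psi^m$ give:

- $|g-E|\le\delta$ on $[-B,\lambda]$;
- $g(u)\le E(u)+\delta(1+|u|)$ for $u\le0$;
- $g'(-B)\le-e^{B/2}/2+\delta\le-1$.

Fix $v$ and drop it from the notation. Since $(1+|v|)\sigma(-|v|)\le1$, we have $r_g(v)\le r_E(v)+2\delta$. Also,
$$r_\ell'(u)=\sigma(u)-\sigma(v),\qquad r_E'(u)=\cosh(u/2)\,(\sigma(u)-\sigma(v)).$$
Integrating from $v$ gives, for every real $u$,
$$r_\ell(u)-r_\ell(v)\le r_E(u)-r_E(v).\tag3$$

If $|u|\le B$, then $r_g(u)\ge r_E(u)-\delta$, and the claim follows from (3). If $u>B$, nonnegativity and convexity of $g$ give
$$r_g(u)\ge\sigma(-v)\big(g(-B)+u-B\big)\ge r_E(B)+\sigma(-v)(u-B)-2\delta .$$
Moreover $r_\ell(u)\le r_\ell(B)+\sigma(-v)(u-B)$, because $r'_\ell\le\sigma(-v)$. Now apply (3) at $B$. The case $u<-B$ is symmetric. ∎

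**Proof of Theorem 3.** By Shvedov's theorem [18], a convex $\lambda$-Lipschitz function on $[-1,1]$ is uniformly within $O(\lambda/t)$ of a polynomial of degree $t$ that is convex on $[-1,1]$. For general $P$, rescaling gives $g$ of degree $O(\lambda/\alpha)$, convex on $[-\lambda,\lambda]$, with $|g-\ell|\le\alpha/4$ there.

For well-specified $P$, take $g$ from Lemma 3 with $\delta=\alpha/8$. Apply the lemma with $u=\langle\theta,x\rangle$ and $v=\langle\theta^*,x\rangle$, and average over $x$.

In both cases, $\mathrm{Err}_P(\theta)\le G(\theta)-\min_{\mathcal C}G+\alpha/2$. Write $g'(u)=\sum_ig_iu^i$. For $\theta\in\mathcal C$, each coordinate of $\nabla G(\theta)$ is a linear combination of moments of order $\deg g$. Its coefficients have total absolute value at most $\sum_i|g_i|\lambda^i$, which does not depend on $p$. So by Lemma 2 it suffices to estimate $O(p^{\deg g})$ moments to an accuracy independent of $p$. Lemma 1 does this. ∎

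## D Details in Section 6

### D.1 Proof of Lemma 4

**Interpolation weights.** Let $\mathcal N=\{1,9\}\cup\{4j^2:1\le j\le t\}$. Let $I_a$, $a\in\mathcal N$, be the Lagrange basis polynomials for these nodes, and set $c_a=I_a(0)$. Then $\sum_ac_a=1$, and direct computation gives
$$|c_{4j^2}|=\frac{2(t!)^2}{(t-j)!\,(t+j)!}\cdot\frac{9}{(4j^2-1)\,|4j^2-9|}=O(j^{-4}),\qquad c_1=\frac98\prod_{j\le t}\frac{4j^2}{4j^2-1}\le\frac{9\pi}{16}.$$
Since the weights sum to 1, $c_9$ is bounded as well. So there is an absolute constant $A\ge1$ with
$$\sum_a\sqrt a\,|c_a|\le A.$$
Because $\sum_a1/a<2$, we also have, for $h\ge0$,
$$|I_a(-h)|\le|c_a|\prod_{a'\in\mathcal N}(1+h/a')\le8^h|c_a|.\tag4$$
Fix a perfect square $\Gamma\ge100A$.

In both constructions, $x$ contains $x_1=1$ and a block of $2K$ signs whose sum is denoted $2k$. Given $k$ and $y$, the block is uniform. By symmetrization, the conditional mean of a monomial of degree at most $t$ in the block is a polynomial in $k$ of degree at most $t$. So it suffices to match $\mathbb E[k^iy^e]$ for $i\le t$ and $e\in\{0,1\}$. Call a signed measure *null* if it integrates every polynomial of degree at most $t$ to zero.

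**Logistic type.** Let $K=4t^2$. Define a signed measure $\omega$ on $\{0\}\cup\mathcal N\cup(-\mathcal N)$ by
$$\omega(0)=1,\qquad\omega(-a)=8|c_a|\Gamma^{-a},\qquad\omega(a)=-c_a-\sum_{h\in\mathcal N}\omega(-h)I_a(-h).$$
It is null by Lagrange interpolation. Since $\sum_h\omega(-h)8^h\le64A/\Gamma\le1$, inequality (4) gives $|\omega(a)|\le2|c_a|$. Put
$$\nu_+(k)=\omega(k)+\tfrac14\Gamma^k\omega(-k),\qquad\nu_-(k)=\tfrac14\Gamma^k\nu_+(-k).$$
Then $\nu_+(0)=5/4$, $\ 0\le\nu_+(a)\le4|c_a|$, and $0\le\nu_+(-a)\le9\Gamma^{-a}|c_a|$. So both measures are nonnegative. Their difference is $\frac{15}{16}\omega$, so they have the same mass, which is at most $7A$.

Define $Q_0(k,y)\propto\nu_y(yk)$ and $Q_1(k,y)\propto\nu_{-y}(yk)$. Their moments match because $\omega$ is null. The odds of $y=1$ are $4\Gamma^k$ under $Q_0$ and $\Gamma^k/4$ under $Q_1$. So the pair has logistic type, where $\theta_b$ has entry $\pm\ln4$ on $x_1$ and entries $\frac12\ln\Gamma$ on the block. Its norm is $\ln4+4t^2\ln\Gamma\le C_0t^2$ for a large enough $C_0$.

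The event $k=0$ has the same probability under both distributions, and this probability is at least $1/(12A)$. On this event $x$ has the same law under both, while $\Pr[y=1\mid x]$ is $4/5$ under $Q_0$ and $1/5$ under $Q_1$. For well-specified data, the excess risk is the expected KL divergence between the true and predicted laws of $y$. Pinsker's inequality therefore gives, for every $\theta$,
$$\mathrm{Err}_{Q_0}(\theta)+\mathrm{Err}_{Q_1}(\theta)\ge\frac1{12A}\min_\rho2\Big[(\tfrac45-\rho)^2+(\tfrac15-\rho)^2\Big]=\frac{0.03}A .$$

**Linear type.** Let $K=4t+1$. The measure $\delta_0-\frac12\sum_ac_a(\delta_{\sqrt a}+\delta_{-\sqrt a})$ is null, because the even part of a polynomial in $k$ is a polynomial in $k^2$. Push it forward by $k\mapsto2k-1$, and normalize its positive and negative parts to probability measures $\rho_+$ and $\rho_-$. The common normalizing constant lies in $[1,3A]$.

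The measures $\rho_\pm$ are supported on odd integers in $[-K,K]$, and their difference is null. Their first absolute moments are at most $3A$, and
$$\rho_+(k<0)-\rho_-(k<0)\ge1/(6A).$$
Let $s_0=\ln\Gamma$, and let $\nu_0$ put mass $\sigma(\pm s_0)$ on $\pm1$. For a small rational $\eta>0$, set $\nu_\pm=(1-\eta)\nu_0+\eta\rho_\pm$.

Under both $Q_0$ and $Q_1$, let $y$ be uniform. Let $yk\sim\nu_y$ under $Q_0$, and $yk\sim\nu_{-y}$ under $Q_1$. Add a second block $D$ of odd size, uniform subject to its sum being $y$, and independent of the first block given $y$. This is a $t$-matching pair of linear type.

The predictor $a+sk$ has risk
$$F(a,s)=\tfrac12\mathbb E_{v\sim\nu_+}\ell(sv+a)+\tfrac12\mathbb E_{v\sim\nu_-}\ell(sv-a)$$
under $Q_0$, and $F(-a,s)$ under $Q_1$. The derivative $\partial_sF(0,s)$ is within $3A\eta$ of $(1-\eta)(\sigma(s)-\sigma(s_0))$. So for a small absolute constant $\eta$, the convex function $F(0,\cdot)$ has a global minimizer $s^*\in[s_0-1,s_0+1]$.

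For odd $v$ we have $|\ell'(s^*v)+\mathbf 1_{v<0}|\le e/\Gamma$. Hence
$$|\partial_aF(0,s^*)|\ge\frac\eta2\Big(\frac1{6A}-\frac{2e}\Gamma\Big)\ge\gamma:=\frac\eta{24A}.$$
Since $\partial_a^2F\le1/4$, moving $a$ by $\gamma$ in the right direction lowers $F$ by at least $\gamma^2/2$. The resulting predictor has norm at most $1+K(s_0+1)\le C_0t$. Thus $\min_{\mathcal C}L_{Q_b}\le F(0,s^*)-\gamma^2/2$ for both $b$.

Now take any $\theta\in\mathcal C$. Under either distribution, the conditional mean of $\langle\theta,x\rangle$ given $(k,y)$ is $a+sk+\zeta y$, where $a,s,\zeta$ depend only on $\theta$ and $|\zeta|\le\lambda/|D|$. By Jensen's inequality and convexity of $F$,
$$L_{Q_0}(\theta)+L_{Q_1}(\theta)\ge F(a,s)+F(-a,s)-\frac{2\lambda}{|D|}\ge2F(0,s^*)-\frac{2\lambda}{|D|}.$$
Take $|D|\ge4\lambda/\gamma^2$. Then the two excess risks sum to at least $\gamma^2/2$. The lemma follows with $8\alpha_0=\min\{0.03/A,\gamma^2/2\}$. ∎

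### D.2 Proof of Lemma 5

Constants in this proof may depend on $t$, $\lambda$ and the pair. Circuits and the polynomial $H$ below are written in $0/1$ variables, which we identify with spins.

**A circuit that selects $Q_b$.** Choose nonnegative integers $W_b(x)$ proportional to the marginal $Q_b(x)$ for the linear type, and to $Q_b(x)/\cosh(\langle\theta_b,x\rangle/2)$ for the logistic type. The rationality conditions in Definition 2 make this possible.

Build a NAND circuit of size $O(N)$ and bounded fan-out. Its inputs are a copy $x'$ of $x$, an assignment $w$, and a nonnegative integer $\kappa$ with a constant number of bits. It accepts if and only if
$$\Phi(w)=1\quad\text{and}\quad \kappa<W_{w_1}(x').$$
The circuit is built without knowing $b$. If $\Phi$ forces $b$, the number of accepted pairs $(w,\kappa)$ for a given $x$ is proportional to $W_b(x)$.

**Encoding the circuit.** Acceptance is expressed by equations over $\mathbb F_2$ in $x$ and the wire values $v$:
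$$x'_j+x_j=0,\qquad v_g+v_{g'}v_{g''}+1=0\ \text{ for each gate},\qquad v_{\rm out}+1=0 .$$
Replace every wire, including the input wires, by a sum of $2t+1$ new variables called *shares*. The bits $x_j$ are not shared.

After expansion, each equation says that a sum of $h$ *terms* is zero, where $t<h=O(t^2)$. Each term is a product of two shares, one share, one bit $x_j$, or the constant $1$. We write it as $ff'$, allowing factors equal to $1$.

For each equation, introduce the following variables: a bit $\tau_i$ for each term $i\in[h]$, a bit $e_{ii'}$ for each edge of the complete graph on $[h]$, and the binary digits of an integer $\kappa_i$ for each term, with enough digits to represent $h$. Term $i$ contributes the penalty
$$\big(ff'-2\tau_i(f+f')+3\tau_i\big)+\Big(\tau_i+\sum_{i'\ne i}e_{ii'}-2\kappa_i\Big)^2 .$$
Both summands are nonnegative integers. The first vanishes exactly when $\tau_i=ff'$. The second can vanish only when
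$$\sum_{i'\ne i}e_{ii'}=\tau_i\pmod2,\tag5$$
and then it vanishes for exactly one $\kappa_i$.

Let $H$ be the sum of all penalties. It is a quadratic polynomial with bounded coefficients in $m=O(N)$ variables, including $x$. Each variable occurs in $O(1)$ monomials.

On a connected graph, a system of the form (5) is solvable exactly when its right-hand sides sum to zero. In that case the number of solutions does not depend on the right-hand sides. So zeros of $H$ correspond to accepted triples $(x,w,\kappa)$, and every accepted triple has the same number of them.

**Local views.** *Claim.* Fix an accepted triple and draw a corresponding zero of $H$ uniformly. The joint law of any $t$ variables depends only on at most $t$ bits of $x$. These bits and this dependence can be computed in polynomial time from the circuit. For a single variable, at most one bit of $x$ is involved.

To prove the claim, assign each chosen $\tau$-bit, edge or digit to a term that it belongs to. The assigned terms and the remaining chosen variables involve at most $2t$ shares. They involve at most one bit of $x$ per chosen variable. Each wire has $2t+1$ shares, so the shares involved are independent uniform bits, whatever the wire values are.

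Now condition on all shares. The edge variables of different equations are independent. In one equation, let $U\subsetneq[h]$ be the set of assigned terms. Take any values for the edges meeting $U$ that satisfy (5) on $U$. The remaining system lives on the complete graph on $[h]\setminus U$, and its right-hand sides sum to zero. So the number of extensions is the same for all such values.

Hence the edges meeting $U$ are uniform subject to (5) on $U$. This law depends only on $(\tau_i)_{i\in U}$, and the digits of the terms in $U$ are then determined. Only $O(1)$ bits are involved, so the law can be computed by enumeration. This proves the claim.

**The Ising model.** Choose $C$ so that $m\le M:=CN$. Take $M$ copies $\xi^1,\dots,\xi^M$ of the variables of $H$. These are the $q=mM\le\sqrt p$ covariates. From now on, $x$ denotes the $x$-part of $\xi^1$, and $u$ denotes all other covariates.

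Fix a bounded-degree expander $\mathcal G$ on $[M]$ in which every set of $r\le M/2$ vertices has at least $r$ outgoing edges [9]. Let
$$\Pi=\sum_{i}H(\xi^i)+\sum_{\{i,i'\}\in\mathcal G}\mathrm{dist}(\xi^i,\xi^{i'}),$$
where $\mathrm{dist}$ is Hamming distance. For the linear type, add $(y-\sum_{j\in D}x_j)^2$ to $\Pi$.

Let $\beta=4t\ln p$. Define $P\propto e^{-\beta\Pi}$ for the linear type, and $P\propto e^{-\beta\Pi+y\langle\theta_b,x\rangle/2}$ for the logistic type. Part 1 follows. Let $P^\circ$ be $P$ conditioned on $\Pi=0$.

Under $P^\circ$, all copies equal one zero of $H$. The choice of $W_b$ gives $(x,y)\sim Q_b$. Given $(x,y)$, this zero is uniform among the zeros that extend $x$. So the claim for a single variable gives part 3, since a function from $\{\pm1\}$ to $[-1,1]$ has the form $a+a'x_j$ with $|a|+|a'|\le1$.

By the claim, each moment of order $t$ of $P^\circ$ equals $\mathbb E_{Q_b}[y^ef(x)]$, where $f$ is a computable function of at most $t$ bits. This value is the same for $b=0$ and $b=1$, so we can evaluate it under $Q_0$. This gives part 4.

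**Distance to $P^\circ$.** For a configuration, let $\bar\xi$ be the coordinatewise majority of the copies, and let $r$ be the number of entries that disagree with it. Expansion shows that the distance terms in $\Pi$ sum to at least $r$. At least $M-r$ copies equal $\bar\xi$. So if $H(\bar\xi)\ne0$, then $\Pi\ge\max\{r,M\}\ge(r+M)/2$.

Let $V\ge1$ be the number of zeros of $H$. The factor $e^{y\langle\theta_b,x\rangle/2}$ is bounded above and below by constants, so configurations with $\Pi=0$ have total weight $\Omega(V)$. The other configurations have total weight at most a constant times
$$Ve^{-\beta}+V\sum_{r\ge1}(qe^{-\beta})^r+2^me^{-\beta M/2}\sum_{r\ge0}(qe^{-\beta/2})^r=O(Vp^{-2t}).$$
The three terms count a wrong label, disagreeing copies with $H(\bar\xi)=0$, and configurations with $H(\bar\xi)\neq0$. This proves part 2. ∎

### D.3 Proof of Lemma 6

Draw the public string and the server's coins. Fix a record $z_0$. For a player with randomizer $R$ and a message $o$ in its support, put
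$$\varphi_o(z)=e^{-\epsilon}\frac{R(o\mid z)}{R(o\mid z_0)}\in[0,1].$$
Her message can be generated by rejection sampling: draw $o\sim R(\cdot\mid z_0)$ and accept it with probability $\mathbb E_{P^{\pi,s}}\varphi_o$. Each trial succeeds with probability $e^{-\epsilon}$, and an accepted message has exactly the right law. With $K=\lceil e^\epsilon\ln(100n)\rceil$ trials per player, all players succeed except with probability $1/100$.

The $nK$ candidate messages are independent of $P$, $\pi$ and $s$. We hard-wire them into the circuit, together with the server and the random numbers used to decide acceptance. For each candidate, we also hard-wire the Fourier coefficients
$$\hat\varphi_o(U,e)=\mathbb E_{z\ \rm uniform}[\varphi_o(z)\,x^Uy^e],\qquad |U|\le t,\ e\in\{0,1\}.$$
All numbers are kept to $p$ bits. This is why the players' running time plays no role.

Let $\mu(T,e)$ denote the moments of $P^\circ$. The positions outside the image of $\pi$ are uniform, so
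$$\mathbb E_{(P^\circ)^{\pi,s}}\varphi_o=\sum_{T\subseteq[q]}s^T\sum_{e}\hat\varphi_o(\pi(T),e)\,\mu(T,e).$$
As its acceptance probability, the circuit uses the part of this sum with $|T|\le t$, clipped to $[0,1]$. It then runs the server on the accepted messages.

Let $\Delta$ be the omitted part. The characters $s^T$ are orthonormal, and $|\mu(T,e)|\le1$. A fixed set $U$ lies in the image of $\pi$ with probability at most $(q/p)^{|U|}$. By Parseval's identity,
$$\mathbb E_{\pi,s}\Delta^2\le2\sum_{|U|>t}\sum_e(q/p)^{|U|}\hat\varphi_o(U,e)^2\le2p^{-(t+1)/2}.$$
Replacing $P^\circ$ by $P$, and rounding, change an acceptance probability by $O(p^{-2t})$. Couple the exact and approximate samplers through the same random numbers. The probability that any of their decisions differ is at most
$$nK\cdot O(p^{-(t+1)/4})=O(p^{-1/4}\log p).$$
For large $p$, the total error is below $1/50$. ∎

### D.4 Proofs of Theorem 4 and Corollary 1

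**Proof of Theorem 4.** In case (a), take $t=\lfloor\lambda/C_0\rfloor$ and the linear pair of Lemma 4. In case (b), take $t=\lfloor\sqrt{\lambda/C_0}\rfloor$ and the logistic pair. For suitable $c$ and $\lambda_0$, we have $t\ge2$ and $ne^\epsilon\le p^{t/4}$.

Let $\Phi$ force $b$, and take $P$ and $P^\circ$ from Lemma 5. The coefficients of $P$ have total absolute value $O(\sqrt p\log p)\le p$. So every $P^{\pi,s}$ lies in $\mathcal I$, and in case (b) it lies in $\mathcal I^*$. By Lemma 6, with probability at least $2/3-1/50>0.6$, Algorithm 3 obtains $\theta_{\rm priv}$ with excess risk at most $\alpha_0$ under $P^{\pi,s}$.

The losses involved are $O(p)$ and $d_{\rm TV}(P,P^\circ)=O(p^{-2t})$. Predictors that use only the embedded copy of $x$ are among the competitors. So for large $p$,
$$L_{(P^\circ)^{\pi,s}}(\theta_{\rm priv})\le\min_{\|\theta\|_1\le\lambda}L_{Q_b}(\theta)+2\alpha_0 .$$

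The padding coordinates have conditional mean zero. By part 3 of Lemma 5, and since $x_1=1$, the conditional mean of the prediction given $(x,y)$ is $\langle\theta',x\rangle$ for some $\theta'$ with $\|\theta'\|_1\le\|\theta_{\rm priv}\|_1$. By part 4, $\theta'$ is computable without knowing $b$.

Jensen's inequality gives $\mathrm{Err}_{Q_b}(\theta')\le2\alpha_0$. Then (1) gives $\mathrm{Err}_{Q_{1-b}}(\theta')\ge6\alpha_0$. In case (b), this step needs no bound on $\|\theta'\|_1$. The pair is fixed, so both excess risks can be computed to within $\alpha_0$ in polynomial time. Hence Algorithm 3 outputs $b$.

There are $2^{O(N\log N)}$ formulas. Take the majority of polynomially many independent runs. By a union bound, some fixing of all the randomness gives one circuit, of size $S(p)N^{O(1)}$, that is correct on every formula that forces a bit.

To decide satisfiability, run this circuit, substitute its answer for the first variable, and repeat on the remaining variables. If the current formula is satisfiable and forces a bit, the answer is that bit. If it is satisfiable and forces no bit, either answer keeps it satisfiable. So the final assignment satisfies $\Phi$ if and only if $\Phi$ is satisfiable. ∎

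**Proof of Corollary 1.** If $\mathsf{NP}\subseteq\mathsf{P/poly}$, the whole polynomial hierarchy has polynomial-size circuits [14]. Theorem 1 then gives statements 2 and 3.

Conversely, suppose statement 2 or 3 holds with $O(p^a)$ players. Fix $\lambda'\ge\lambda_0$ with $c\sqrt{\lambda'}>a$. Under statement 2, Theorem 4(b) applies directly with radius $\lambda'$.

Under statement 3, a model that is well-specified for radius $\lambda'$ is also well-specified for radius $\lambda(p)$ once $p$ is large, with the same optimal risk. The output has norm at most $p$. So Theorem 4(b) applies again, and 3SAT has polynomial-size circuits. ∎

## E Details in Section 7

**Proof of Theorem 5.** With $\lambda=1$, the first two steps of Algorithm 1 learn $P$ to total variation distance $\alpha/4$. This gives the upper bound.

For the lower bound, let $t=\lfloor\sqrt k/2\rfloor$, and take the weights $c_a$ of Appendix D.1. The measure $\delta_0-\sum_ac_a\delta_a$ is null. Use its normalized positive and negative parts as the laws of the number of $-1$'s in an exchangeable block of $4t^2\le k$ signs. Adding $x_1=y=1$ gives a $t$-matching pair of linear type.

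The probability that the whole block equals $+1$ is at least $1/(1+A)$ under $Q_0$, and it is zero under $Q_1$. After embedding, this probability is a known $k$-way marginal. Apply Lemmas 5 and 6, treating the query as an extra input of the server. With $\alpha_1=1/(4+4A)$ and $ne^\epsilon\le p^{t/4}$, the simulated answer identifies the forced bit with probability above $0.6$. The last two paragraphs of the proof of Theorem 4 now give polynomial-size circuits for 3SAT. ∎
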